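# Adaptive Combinatorial Experimental Design: The Pareto Frontier of Every Super-Arm Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment run as a combinatorial bandit should lose little reward and should also measure the gaps between arms. Xie, Cao and Xu (2026) describe Pareto optimality by the condition error × √regret = Õ(1), which leaves the logarithms and the dependence on the action set undetermined. We determine the frontier up to universal constants for every family of $m$-subsets of $d$ base arms, under full-bandit and semi-bandit feedback, with arbitrarily dependent rewards in $[0,1]$. The frontier is the value of a design problem in which a super arm costs its Hamming distance to an anchor. It is attained by `AnchorComb`, a reduction from regret minimization. All four frontier constants of Xie et al. improve by a factor of at least $\sqrt d$, with matching lower bounds. We also obtain closed forms for matroids and the sharp range of the gain from semi-bandit feedback.

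## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a set of base arms, called a super arm, and earns the sum of their rewards. When the process is also an experiment, the learner must report the gaps between arms at the end. Poor arms have to be played for this purpose, so accuracy is paid for in regret.

Xie, Cao and Xu (2026, Theorems 5.1 and 5.2) characterize Pareto optimality by $\max_\nu\mathcal E_\nu\sqrt{\mathcal R_\nu}=\tilde O(1)$, where $\mathcal E_\nu$ is the estimation error and $\mathcal R_\nu$ is the regret. This identifies the exponents of the horizon. However, their lower bound on the product is $\Omega(1)$, while their upper bounds are as large as $\tilde O(md^{3/2})$. The effect of the action set and of the feedback lies inside this gap. We close it for every family of super arms.

1. **The Frontier of Every Family.** We define a design value $\Phi(n,R)$ and prove that the least worst-case error with horizon $n$ and regret budget $R$ is $\Theta(\Phi(n,R))$, with universal constants. The lower bound always holds. The upper bound holds for every budget above three times the minimax regret. In one of the four settings it also needs a pilot of $O(d^2\log d)$ rounds.
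2. **A Sharp Optimality Condition.** We replace $\tilde O(1)$ by $\Theta(\Gamma)$, for an explicit constant $\Gamma$ of the family. The resulting necessary and sufficient condition has no logarithms and allows the family to grow with the horizon.
3. **Explicit Rates under Both Feedback Models.** We compute the order of $\Gamma$ for the worst family and for $m$-sets, and give closed forms for matroids. For super-arm gaps, semi-bandit feedback improves $\Gamma$ by a factor between $1$ and $O(m^{3/2})$. Both extremes occur.

## 2 Related Literature

Erraqabi et al. (2017) studied the balance between rewards and estimation errors in $K$-armed bandits. Simchi-Levi and Wang (2025) introduced the minimax Pareto formulation and the inverse-square-root law. Related trade-offs have been developed for networks (Zhang and Wang, 2025), assortments (Zuo and Qin, 2025) and linear contextual bandits (Faruk et al., 2025). Our model is that of Xie et al. (2026).

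Two recent papers are close to ours. Ma, Cai and Wei (2026) prove a general geometric lower bound on the product of root regret and confidence-interval length under Gaussian noise. They match it for models including $K$ arms, the Euclidean ball and Hölder classes, but do not claim attainability on every action set. Wang and Zhang (2026) determine the frontier of KL-regularized $K$-armed bandits up to $\sqrt{\log K}$. They use a worst-case allocation program that reduces to binary mean vectors, which play a role similar to our anchors. Neither paper determines the frontier of a general combinatorial family.

Several of our tools are known. Designs priced by regret appear in Wagenmaker et al. (2021) and Gaucher et al. (2022). Optimal linear estimation from subsets of correlated coordinates is studied by Schaden and Ullmann (2020). The duality between linear estimators and two-point bounds follows Donoho (1994). Selecting a uniformly random past action is a standard conversion (Bubeck et al., 2009). The steps specific to this paper are the anchored reduction, the bounded instances that match it on every family, and the evaluation of the resulting frontier.

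## 3 Problem Formulation

### 3.1 Models

Let $\mathcal M$ be a family of at least two $m$-subsets of $[d]$ whose union is $[d]$. Write $\theta_M$ for the indicator vector of $M$, and $\mathbf e_i$ for the $i$-th unit vector. An instance $\nu$ is any distribution on $[0,1]^d$, and $\mu$ is its mean.

In round $t\le n$, a possibly randomized policy $\pi$ selects $M(t)\in\mathcal M$, and $w_t\sim\nu$ is drawn independently. *Full-bandit feedback* reveals $\theta_{M(t)}^\top w_t$. *Semi-bandit feedback* reveals $w_t(i)$ for all $i\in M(t)$. Thus playing $M$ reveals $a^\top w_t$ for every $a\in L_M$, where
$$L_M=\mathbb R\theta_M\quad\text{(full-bandit)},\qquad L_M=\operatorname{span}\{\mathbf e_i:i\in M\}\quad\text{(semi-bandit)}.$$
Put $L=\sum_ML_M$. The target set $Z$ is one of the following:

- the *super-arm gaps* $\{\theta_M-\theta_{M'}:M,M'\in\mathcal M\}$;
- the *base-arm gaps* $\{\mathbf e_i-\mathbf e_j:i\ne j,\ \mathbf e_i,\mathbf e_j\in L\}$, assumed nonempty.

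Let $\Delta_M=\max_{M'}(\theta_{M'}-\theta_M)^\top\mu$. The regret and error of a policy–estimator pair $(\pi,\hat\Delta)$ are
$$\mathcal R_\nu=\mathcal R_\nu(n,\pi)=\mathbb E_\nu\sum_{t\le n}\Delta_{M(t)},\qquad \mathcal E_\nu=\max_{z\in Z}\mathbb E_\nu|\hat\Delta_z-z^\top\mu|.$$

### 3.2 Pareto Optimality

Let $\bar{\mathcal R}=\sup_\nu\mathcal R_\nu$ and $\bar{\mathcal E}=\sup_\nu\mathcal E_\nu$. The minimax regret is $R_n^*=\inf_\pi\bar{\mathcal R}>0$.

**Definition 3.1 (Pareto Optimality).** Consider a sequence of problems, in which both $n$ and $\mathcal M$ may vary. A sequence of pairs is *Pareto optimal* if no other sequence has both ratios $\bar{\mathcal R}'/\bar{\mathcal R}$ and $\bar{\mathcal E}'/\bar{\mathcal E}$ bounded, with one of them having lower limit zero.

**Definition 3.2 (Pareto Frontier).** The frontier is $\mathcal E^*(n,R)=\inf\{\bar{\mathcal E}:\bar{\mathcal R}\le R\}$. No budget below $R_n^*$ is feasible.

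### 3.3 Anchored Designs

A *design* is a vector $\lambda\in[0,\infty)^{\mathcal M}$ of expected play counts. For an *anchor* $A\in\mathcal M$, define the cost and the feasible set
$$c_A(\lambda)=\sum_M\lambda_M|A\setminus M|,\qquad \Lambda_A(n,R)=\Big\{\lambda:\sum_M\lambda_M\le n,\ c_A(\lambda)\le R\Big\}.$$
Let $\mathcal S$ be the set of positive semidefinite $d\times d$ matrices with diagonal entries at most $1$. *Weights* for $\lambda$ are vectors $a_M\in L_M$, with $a_M=0$ whenever $\lambda_M=0$. For $\Sigma\in\mathcal S$, put $Q_\Sigma(a)=\sum_{M:\lambda_M>0}a_M^\top\Sigma a_M/\lambda_M$, and define
$$\phi(\lambda,\Sigma,z)=\inf_a\Big\{\big\|z-\textstyle\sum_Ma_M\big\|_1+\sqrt{Q_\Sigma(a)}\Big\},\tag{1}$$
$$s(\lambda,\Sigma,z)=\inf\Big\{\sqrt{Q_\Sigma(a)}:\textstyle\sum_Ma_M=z\Big\}.$$
Here $\phi$ measures the bias plus the standard deviation of a linear estimator, and $s$ is its unbiased version. Finally, set
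$$\Phi_{A,\Sigma}(n,R)=\inf_{\lambda\in\Lambda_A(n,R)}\max_{z\in Z}\phi(\lambda,\Sigma,z),\qquad \Phi(n,R)=\sup_{A,\Sigma}\Phi_{A,\Sigma}(n,R),$$
$$\Gamma_{A,\Sigma}=\inf_{c_A(\lambda)\le1}\max_{z\in Z}s(\lambda,\Sigma,z),\qquad \Gamma=\sup_{A,\Sigma}\Gamma_{A,\Sigma}.$$

Both $\phi$ and $s$ are nonincreasing in $\lambda$ and sublinear in $z$, and $\phi\le s$. Multiplying $\lambda$ by $r>0$ divides $s$ by $\sqrt r$. For $r\ge1$ it divides $\phi$ by at most $\sqrt r$. Hence $\Phi_{A,\Sigma}$ is nonincreasing in both arguments, and
$$\Phi_{A,\Sigma}(rn,rR)\ge\Phi_{A,\Sigma}(n,R)/\sqrt r\qquad(r\ge1).\tag{2}$$

## 4 Algorithms and Theory

The algorithms of Xie et al. explore with a fixed distribution. `AnchorComb` explores around a super arm supplied by a regret minimizer. It needs no gap estimates to price its design, because every instance satisfies
$$\Delta_M\le\Delta_A+|A\setminus M|.\tag{3}$$

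Let $n_0=\lceil3d^2\ln(2d^2)\rceil$ for super-arm gaps under semi-bandit feedback, and $n_0=0$ in the other three settings. In this section, assume $n\ge2n_0+2$.

**Algorithm 1 (`AnchorComb`).** *Input:* horizon $n$, budget $B>0$, base policy $\pi^0$.

1. Use the first $n_0$ rounds to fix a matrix $\tilde\Sigma\in\mathcal S$, as described below.
2. Run $\pi^0$ for $k=\lceil(n-n_0)/2\rceil$ rounds. Let $A$ be the super arm played in a uniformly random one of them.
3. Put $N=n-n_0-k$. Choose $\lambda\in\Lambda_A(N,B)$ and weights $a^z$, for $z\in Z$, whose objectives in (1) with $\Sigma=\tilde\Sigma$ are all at most $\frac54\Phi(N,B)$.
4. Start from $\hat\Delta_z=0$. In each of the last $N$ rounds, independently play $M$ with probability $\lambda_M/N$ and add $(a_M^z)^\top w_t/\lambda_M$ to $\hat\Delta_z$. With the remaining probability, play $A$ and add nothing.

Step 3 is possible because $\Phi(N,B)>0$, by Lemma 5.4.

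### 4.1 Full-Bandit Feedback

Here we take $\tilde\Sigma=\mathbf 1\mathbf 1^\top$.

**Theorem 4.1.** For either target set and every instance, $\mathcal E_\nu\le\frac52\Phi(n,B)$.

The regret guarantee is the same under both feedback models.

**Theorem 4.2.** For every instance, $\mathcal R_\nu\le2\mathcal R_\nu(k,\pi^0)+B+mn_0$.

This bound preserves gap-dependent guarantees. If $\pi^0$ has logarithmic regret on $\nu$, then $B=n^{1-\alpha}$ gives regret $O(n^{1-\alpha})$ for every $\alpha\in[0,1)$. The full-bandit result of Xie et al. requires $\alpha\le1/2$.

### 4.2 Semi-Bandit Feedback

For base-arm gaps, take $\tilde\Sigma=I$ and choose each $a_M^z$ with support inside the support of $z$. This is possible because erasing the other coordinates increases neither term of (1).

For super-arm gaps, the design depends on second moments, which a pilot estimates. Let $\mathcal P=\bigcup_M M\times M$. Lemma D.2 gives a distribution $p$ on $\mathcal M$ such that $p_{ij}=p(\{M:i,j\in M\})$ satisfies $\sum_{i,j\in M}1/p_{ij}\le d^2$ for all $M$. By Carathéodory's theorem, we may take $p$ supported on at most $d(d+1)/2+1\le d^2$ super arms.

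**Algorithm 2 (`Pilot`).**

1. Put $n_1=2d^2\ln(2d^2)$. Play each $M$ exactly $\lceil n_1p_M\rceil$ times, and fill the rest of the $n_0$ rounds with a fixed super arm.
2. For $(i,j)\in\mathcal P$, let $\bar\Sigma_{ij}$ be the average of $w_t(i)w_t(j)$ over the $N_{ij}$ rounds that reveal both coordinates.
3. Let $\hat\Sigma$ minimize $\zeta(\Sigma)=\max_{(i,j)\in\mathcal P}\sqrt{N_{ij}}\,|\Sigma_{ij}-\bar\Sigma_{ij}|$ over $\mathcal S$. Return $\tilde\Sigma=(\hat\Sigma+I)/2$.

**Theorem 4.3.** For either target set and every instance, $\mathcal E_\nu\le5\Phi(n,B)$.

## 5 Pareto Optimality Conditions

The results of this section hold for every family, both feedback models and both target sets. The first is our main theorem.

**Theorem 5.1.** For all $n$ and $R>0$,
$$\mathcal E^*(n,R)\ge\Phi(n,R)/2100.$$
If $n\ge2n_0+2$ and $R\ge3R_n^*+2mn_0$, then `AnchorComb`, with suitable inputs, achieves
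$$\bar{\mathcal R}\le R\qquad\text{and}\qquad\bar{\mathcal E}\le10\,\Phi(n,R).$$

We next identify the constant in the product law. Let $\sigma_{\min}$ be the least nonzero eigenvalue of $\mathbb E[\theta_M\theta_M^\top]$ for uniform $M$; this is the $\lambda_{\min}$ of Xie et al. Put $R_0=m^3/\sigma_{\min}$ under full-bandit feedback and $R_0=md$ under semi-bandit feedback.

**Theorem 5.2.**

(a) If $n\ge2n_0+2$ and $\max\{R_0,\,3R_n^*+2mn_0\}\le R\le n$, then
$$\Gamma/3000\le\mathcal E^*(n,R)\sqrt R\le45\,\Gamma.$$

(b) Consider problems with $n\ge2n_0+2$ and $R_n^*\ge R_0+mn_0$. For a fixed family, these conditions hold for all large $n$. A sequence of pairs with $\bar{\mathcal R}\le n$ is Pareto optimal if and only if
$$\bar{\mathcal E}\sqrt{\bar{\mathcal R}}=O(\Gamma).$$

(c) For a fixed family and all large $n$,
$$\Gamma/3000\le\inf_{(\pi,\hat\Delta)}\sup_\nu\ \mathcal E_\nu\sqrt{\mathcal R_\nu}\le45\,\Gamma.$$

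Part (c) concerns exactly the product used by Xie et al., with both factors evaluated on the same instance.

The proofs rest on two lemmas. The first produces one instance with both large regret and large error.

**Lemma 5.3.** For each $A$ and $\Sigma$ there is an instance $\nu_0$, with mean $(\mathbf 1+\theta_A)/3$ and support in $[\frac1{12},\frac{11}{12}]^d$, that has the following property. Fix any $n$ and any pair, and let $\rho$ be a median of $Y=\sum_{t\le n}|A\setminus M(t)|$ under $\nu_0$. Then some instance $\nu$ satisfies
$$\mathcal R_\nu\ge\rho/16\qquad\text{and}\qquad\mathcal E_\nu\ge\Phi_{A,\Sigma}(n,\rho)/522.$$

The second relates the two design values.

**Lemma 5.4.** We have $1\le\Gamma<\infty$. For all $n$ and $R\ge0$, $\Phi_{A,\Sigma}(n,R)\ge\Gamma_{A,\Sigma}/\sqrt{R+R_0}$. For $0<R\le n$, $\Phi(n,R)\le\Gamma\sqrt{20/R}$.

## 6 Pareto Frontiers of Different Feedback Structures

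Table 1 compares the true frontier constants with the previous upper bounds.

**Table 1.** Order of error × √regret when $d\ge3m$. A star marks the assumption $1/\sigma_{\min}=O(d/m)$.

| Feedback, target | Xie et al. (upper bound) | Worst family | All $m$-subsets |
|---|---|---|---|
| Full, super-arm | $\tilde O(md^{3/2})^*$ | $\Theta(m^{3/2}\sqrt d)$ | $\Theta(m^{3/2}\sqrt d)$ |
| Full, base-arm | $\tilde O(\sqrt m\,d^{3/2})^*$ | $\Theta(m\sqrt d)^*$ | $\Theta(m\sqrt d)$ |
| Semi, super-arm | $\tilde O(m^{3/2}d)$ | $\Theta(m\sqrt d)$ | $\Theta(\sqrt{md})$ |
| Semi, base-arm | $\tilde O(\sqrt m\,d)$ | $\Theta(\sqrt{md})$ | $\Theta(\sqrt d)$ |

The table follows from the next two theorems. Superscripts indicate the feedback and subscripts the target.

**Theorem 6.1.** Let $D=\min\{m,d-m\}$. Every family satisfies
$$\Gamma^{\rm full}_{\rm super}\le2m\sqrt{dD},\qquad\Gamma^{\rm full}_{\rm base}\le\sqrt{2m^3/\sigma_{\min}},\qquad\Gamma^{\rm semi}_{\rm super}\le m\sqrt{2d},\qquad\Gamma^{\rm semi}_{\rm base}\le2\sqrt{md}.$$
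For $d\ge3m$, each bound is attained up to a universal constant by a family on at most $d$ base arms.

**Theorem 6.2.** Let $\mathcal M$ be the bases of a matroid, let $P=\operatorname{conv}\{\theta_M\}$, and put
$$H=\max_{x\in P}\sum_i\sqrt{x_i(1-x_i)},\qquad H'=\max_{A\in\mathcal M}\max_{x\in P}\sum_{i\notin A}\sqrt{x_i}.$$
Then
$$\frac{mH}{\sqrt2}\le\Gamma^{\rm full}_{\rm super}\le12mH,\qquad H'\le\Gamma^{\rm semi}_{\rm super}\le\sqrt2H',\qquad\sqrt{d-m}\le\Gamma^{\rm semi}_{\rm base}\le\sqrt{2(d-m)}.$$

For all $m$-subsets with $d\ge2m$, symmetry and concavity give $H=H'=\sqrt{m(d-m)}$.

For super-arm gaps, the two upper bounds of Xie et al. differ by a factor $\sqrt{d/m}$. The ratio of the true constants is bounded independently of $d$.

**Corollary 6.3.** Every family satisfies $1\le\Gamma^{\rm full}_{\rm super}/\Gamma^{\rm semi}_{\rm super}\le\sqrt8\,m^{3/2}$. The ratio is $1$ for disjoint super arms, and at least $m^{3/2}/2$ for the $m$-subsets of $[m+1]$.

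## 7 Conclusion

One design problem describes the regret–estimation frontier of every family of $m$-subsets under both feedback models, and exploring around the play of a regret minimizer attains it.

Three questions remain. First, we do not claim that the optimal design can be computed in polynomial time. Second, we do not know whether the pilot can be removed. Third, our characterization uses $|M|=m$, as in the main model of Xie et al. Their semi-bandit algorithm also allows $|M|\le m$, and we do not determine the frontier of such families.

## Appendix A: Analysis of Algorithms 1 and 2

### A.1 Proof of Theorems 4.1 and 4.3

Since $n\ge2n_0+2$, we have $N\ge(n-n_0-1)/2\ge n/4$. By (2) and monotonicity, $\Phi(N,B)\le2\Phi(4N,4B)\le2\Phi(n,B)$. The objectives in Step 3 are therefore at most $\frac52\Phi(n,B)$.

Let $\Sigma_\nu=\mathbb E[ww^\top]\in\mathcal S$, and condition on Steps 1–3. Then $\hat\Delta_z$ is a sum of $N$ independent terms. Its mean is $(\sum_Ma_M^z)^\top\mu$, and its variance is at most
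$$N\sum_{M:\lambda_M>0}\frac{\lambda_M}{N}\cdot\frac{(a_M^z)^\top\Sigma_\nu a_M^z}{\lambda_M^2}=Q_{\Sigma_\nu}(a^z).$$
As $\|\mu\|_\infty\le1$, the conditional error is at most $\|z-\sum_Ma_M^z\|_1+\sqrt{Q_{\Sigma_\nu}(a^z)}$. If $Q_{\Sigma_\nu}(a^z)\le\kappa Q_{\tilde\Sigma}(a^z)$ with $\kappa\ge1$, this is at most $\frac52\sqrt\kappa\,\Phi(n,B)$. It remains to bound $\kappa$.

*Full-bandit feedback.* We have $\theta_M^\top\Sigma_\nu\theta_M\le m^2=\theta_M^\top\tilde\Sigma\theta_M$, so $\kappa=1$ works.

*Semi-bandit feedback, base-arm gaps.* A vector $a$ with at most two nonzero coordinates satisfies $a^\top\Sigma_\nu a\le\|a\|_1^2\le2\|a\|_2^2$. So $\kappa=2$ works.

*Semi-bandit feedback, super-arm gaps.* By Hoeffding's lemma, each $\sqrt{N_{ij}}(\bar\Sigma-\Sigma_\nu)_{ij}$ is sub-Gaussian with variance proxy $1/4$. The maximal inequality gives $\mathbb E\zeta(\Sigma_\nu)\le\sqrt{\ln(2d^2)/2}$.

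Minimality of $\hat\Sigma$ gives $|(\hat\Sigma-\Sigma_\nu)_{ij}|\le2\zeta(\Sigma_\nu)/\sqrt{N_{ij}}$ on $\mathcal P$. Since $N_{ij}\ge n_1p_{ij}$,
$$\eta:=\max_M\|(\hat\Sigma-\Sigma_\nu)_{MM}\|_F\le2d\,\zeta(\Sigma_\nu)/\sqrt{n_1},\qquad\text{so}\qquad\mathbb E\eta\le1.$$
For $a\in L_M$,
$$a^\top\Sigma_\nu a\le a^\top\hat\Sigma a+\eta\|a\|_2^2\le2(1+\eta)\,a^\top\tilde\Sigma a.$$
Thus $\kappa=2(1+\eta)$ works, and $\mathbb E\sqrt\kappa\le2$. ∎

### A.2 Proof of Theorem 4.2

Step 1 incurs regret at most $mn_0$, and Step 2 incurs $\mathcal R_\nu(k,\pi^0)$. By (3), the conditional regret of Step 4 is at most $N\Delta_A+c_A(\lambda)\le N\Delta_A+B$. Finally, $\mathbb E\Delta_A=\mathcal R_\nu(k,\pi^0)/k$ and $N\le k$. ∎

## Appendix B: Analysis of Pareto Optimality

### B.1 Proof of Theorem 5.1

Suppose that $\bar{\mathcal R}\le R$, and fix $A$ and $\Sigma$. Lemma 5.3 gives $\rho\le16R$. By (2),
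$$522\,\bar{\mathcal E}\ge\Phi_{A,\Sigma}(n,\rho)\ge\Phi_{A,\Sigma}(16n,16R)\ge\Phi_{A,\Sigma}(n,R)/4.$$
Taking the supremum over $A$ and $\Sigma$ proves the lower bound.

For the upper bound, let $\pi^0$ be the first $k$ rounds of a policy with worst-case regret at most $\frac98R_n^*$, and take $B=R/4$. Theorem 4.2 gives $\bar{\mathcal R}\le\frac94R_n^*+mn_0+R/4\le R$. Theorems 4.1 and 4.3, with (2), give $\bar{\mathcal E}\le5\Phi(n,R/4)\le10\Phi(n,R)$. ∎

### B.2 Proof of Theorem 5.2

**(a)** Combine Theorem 5.1 with Lemma 5.4, using $2100\sqrt2<3000$ and $10\sqrt{20}<45$. The lower bound needs only $R\ge R_0$.

**(c)** There are finitely many super arms, so $R_n^*=o(n)$. Part (a) with $R=n$ gives the upper bound for large $n$.

For the lower bound, fix $A$ and $\Sigma$ with $\Gamma_{A,\Sigma}\ge0.99\Gamma$. Take $\nu_0$ and $\rho$ from Lemma 5.3. If $\rho\ge R_0$, Lemmas 5.3 and 5.4 give an instance with
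$$\mathcal E_\nu\sqrt{\mathcal R_\nu}\ge\frac{0.99\,\Gamma}{4\cdot522}\sqrt{\frac{\rho}{\rho+R_0}}\ge\frac{\Gamma}{3000}.$$

Now suppose that $\rho<r$ for a fixed number $r$. Some $z\in Z$ lies outside $L_A$, since otherwise letting $\lambda_A\to\infty$ would give $\Gamma_{A,\Sigma}=0$. Choose $u\perp L_A$ with $z^\top u>0$ and $\|u\|_\infty=1/24$. Let $\tilde w$ agree with $w\sim\nu_0$ on $A$ and equal $11/12$ elsewhere. Define the instances
$$\nu_\pm=\tfrac14\nu_0+\tfrac34\operatorname{law}(\tilde w\pm u).$$
Their means are within $1/32$ of $32/48$ on $A$, and within $1/32$ of $37/48$ off $A$. Hence $\Delta_A\ge1/24$ under both. Their values of the target $z$ differ by $\frac32z^\top u$.

The feedback of $A$ has the same law under $\nu_\pm$ as under $\nu_0$. The feedback law of any other super arm dominates one quarter of its law under $\nu_0$. On the event $\{Y\le\rho\}$, fewer than $r$ rounds play a super arm other than $A$. So the transcript laws satisfy $\mathbb P_\pm\ge4^{-r}\mathbb P_0$ on this event, whose $\mathbb P_0$-probability is at least $1/2$. Therefore
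$$\mathcal R_{\nu_\pm}\ge4^{-r}(n-r)/48,\qquad\mathcal E_{\nu_+}+\mathcal E_{\nu_-}\ge\tfrac34\,4^{-r}z^\top u.\tag{4}$$
Take $r=R_0$. One of the two products is then at least $c\sqrt{n-R_0}$, where $c>0$ depends on neither $n$ nor the pair. This exceeds $\Gamma/3000$ for large $n$.

**(b)** For a fixed family, Lemma 5.3 and (4) give $R_n^*\ge\min\{r/16,\ 4^{-r}(n-r)/48\}$ for every $r$. Thus $R_n^*\to\infty$, and the hypotheses hold for large $n$.

Under these hypotheses every pair has $\bar{\mathcal R}\ge R_0$, and hence
$$\bar{\mathcal E}\sqrt{\bar{\mathcal R}}\ge\Gamma/3000.\tag{5}$$
If a sequence has product $O(\Gamma)$, any sequence dominating it would violate (5).

Conversely, suppose that $\bar{\mathcal E}\sqrt{\bar{\mathcal R}}/\Gamma$ is unbounded. Apply Theorem 5.1 with $R=5\bar{\mathcal R}$. It gives a pair with $\bar{\mathcal R}'\le5\bar{\mathcal R}$ and
$$\bar{\mathcal E}'\le10\Phi(n,\bar{\mathcal R})\le45\Gamma/\sqrt{\bar{\mathcal R}}.$$
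The ratio $\bar{\mathcal E}'/\bar{\mathcal E}$ is bounded by (5), and its lower limit is zero. So the sequence is not Pareto optimal. ∎

### B.3 Proof of Lemma 5.3

**Step 1: the instances.** For $\delta\in[-1,1]^d$, let $\nu_\delta$ be the law of
$$w=(\mathbf 1+\theta_A)/3+X/4,$$
where $X\in[-1,1]^d$ is defined below. Let $\epsilon=1/(24\mathrm e)$. In each feedback model we define numbers $J_M(\delta)$ and verify two properties:

(i) the mean of $\nu_\delta$ is $(\mathbf 1+\theta_A)/3+\epsilon\delta$;

(ii) the feedback laws of $M$ satisfy $\mathrm{KL}(\nu_0^M\,\|\,\nu_\delta^M)\le J_M(\delta)/9$.

*Full-bandit feedback.* Let $\xi$ be uniform on $[-1,1]$, and put
$$X=\xi\mathbf 1+\frac{1-|\xi|}{3\mathrm e}\,\delta,\qquad J_M(\delta)=(\theta_M^\top\delta/m)^2.$$
Property (i) follows from $\mathbb E(1-|\xi|)=1/2$. Up to a fixed affine map, the feedback of $M$ is $\xi+\beta(1-|\xi|)$, where $\beta=\theta_M^\top\delta/(3\mathrm em)$. Its density is $1/(2+2\beta)$ on $[-1,\beta]$ and $1/(2-2\beta)$ on $[\beta,1]$. The divergence in (ii) is therefore
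$$\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta)\le\beta^2\le J_M(\delta)/9.$$

*Semi-bandit feedback.* Let $K=\Sigma+\operatorname{diag}(2-\Sigma_{ii})$. Then $K\succ0$, $K\succeq\Sigma$ and $K_{ii}=2$. Draw $g\sim\mathcal N(0,K)$, and independently draw the variable $T$ of Lemma D.3. Put
$$X_i=\sin(g_i+T\delta_i/3),\qquad J_M(\delta)=\delta_M^\top K_{MM}^{-1}\delta_M.$$
Then $\mathbb EX_i=\mathrm e^{-1}\mathbb E\sin(T\delta_i/3)=\delta_i/(6\mathrm e)$, which gives (i). The role of $T$ is to make this mean exactly linear in $\delta$.

The feedback of $M$ is a fixed function of $g_M+T\delta_M/3$. By data processing and convexity of KL, the divergence in (ii) is at most $\mathbb E[T^2]J_M(\delta)/18=J_M(\delta)/9$.

**Step 2: stopping at the median.** Stop the interaction when the policy first selects an action that takes the running sum of $|A\setminus M(t)|$ above $\rho$. Record that action but not its feedback. Include the internal randomness of the pair in the transcript.

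The stopped transcript determines the events $\{Y\ge\rho\}$ and $\{Y\le\rho\}$. On the latter it also determines $\hat\Delta$. Let $\lambda_M$ be the expected number, under $\nu_0$, of plays of $M$ whose feedback is recorded. Then $\lambda\in\Lambda_A(n,\rho)$. So some $z\in Z$ has $\phi(\lambda,\Sigma,z)\ge\Phi_{A,\Sigma}(n,\rho)$.

**Step 3: the perturbation.** The function $\phi(\lambda,\Sigma,\cdot)$ is a finite seminorm on $\mathbb R^d$. By Hahn–Banach, there is a vector $\delta$ with
$$z^\top\delta=\phi(\lambda,\Sigma,z),\qquad u^\top\delta\le\phi(\lambda,\Sigma,u)\quad\text{for all }u.$$
Using zero weights in (1) shows that $\|\delta\|_\infty\le1$. Using $u=\sum_Ma_M$ shows that $\sum_Ma_M^\top\delta\le\sqrt{Q_\Sigma(a)}$ for all weights $a$.

Take $a_M=\lambda_M(\theta_M^\top\delta)\theta_M/m^2$ under full-bandit feedback. Take $a_M=\lambda_MK_{MM}^{-1}\delta_M$, extended by zeros, under semi-bandit feedback. With $J=\sum_M\lambda_MJ_M(\delta)$, both choices give $\sum_Ma_M^\top\delta=J$ and $Q_\Sigma(a)\le J$. Hence $J\le1$.

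Let $\mathbb P_0$ and $\mathbb P_\delta$ be the laws of the stopped transcript. The chain rule and (ii) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le1/9$. By Pinsker's inequality, their total variation distance is below $1/4$.

**Step 4: regret and error.** Under both $\nu_0$ and $\nu_\delta$,
$$\Delta_M\ge(\tfrac13-2\epsilon)|A\setminus M|\ge|A\setminus M|/4.$$
Under both, the event $\{Y\ge\rho\}$ has probability at least $1/4$. So both regrets are at least $\rho/16$.

The two values of the target differ by $\epsilon z^\top\delta$. The triangle inequality gives
$$\mathcal E_{\nu_0}+\mathcal E_{\nu_\delta}\ge\epsilon z^\top\delta\int_{\{Y\le\rho\}}\min(d\mathbb P_0,d\mathbb P_\delta)\ge\epsilon z^\top\delta/4.$$
Since $8/\epsilon<522$, one of the two instances has the required error. ∎

### B.4 Proof of Lemma 5.4

*Lower bound on $\Phi_{A,\Sigma}$.* There is a design $\lambda^0$ such that, for all $A$, $\Sigma$ and $u\in L$,
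$$c_A(\lambda^0)\le R_0\qquad\text{and}\qquad s(\lambda^0,\Sigma,u)\le\|u\|_1.$$
Under semi-bandit feedback, put unit mass on each of at most $d$ super arms covering $[d]$. Then $s(\lambda^0,\Sigma,\mathbf e_i)\le1$, and sublinearity applies. Under full-bandit feedback, take the uniform design of total mass $m^2/\sigma_{\min}$ and use Lemma D.1(a). In particular, $\Gamma<\infty$.

For $z\in Z$ and any weights, $z-\sum_Ma_M\in L$. Sublinearity and monotonicity therefore give $s(\lambda+\lambda^0,\Sigma,z)\le\phi(\lambda,\Sigma,z)$. If $\lambda\in\Lambda_A(n,R)$, dividing $\lambda+\lambda^0$ by $R+R_0$ proves the bound.

*Lower bound on $\Gamma$.* Suppose that $c_A(\lambda)\le1$. Lemma D.1(b) and Cauchy–Schwarz give $s(\lambda,I,z)\ge\sum_{i\notin A}|z_i|$. This also holds under full-bandit feedback, which allows fewer weights.

For $z=\theta_M-\theta_{M'}$, take $A=M'$. For base-arm gaps, some $z\in Z$ has a nonzero coordinate outside some $A$. This is clear under semi-bandit feedback. Under full-bandit feedback it holds because a nonzero $z\in L$ cannot be orthogonal to every $\theta_A$. In all cases,
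$$\Gamma\ge\tfrac12\max_{z\in Z}\|z\|_1\ge1.$$

*Upper bound on $\Phi$.* Fix $A$, $\Sigma$ and $\gamma>\Gamma$. Choose $\lambda$ with $c_A(\lambda)\le1$ such that each $z\in Z$ has weights with $\sum_Ma_M=z$ and $Q_\Sigma(a)\le\gamma^2$. Note that $\sum_{M\ne A}\lambda_M\le1$. Writing $\|a\|_\Sigma^2=a^\top\Sigma a$, Cauchy–Schwarz gives
$$\|a_A\|_\Sigma\le\|z\|_\Sigma+\sum_{M\ne A}\|a_M\|_\Sigma\le\|z\|_1+\gamma\le3\gamma.$$
Reset $\lambda_A$ to $1$. The new design has mass at most $2$, cost at most $1$, and $s^2\le10\gamma^2$. Multiplying it by $R/2$ gives a member of $\Lambda_A(n,R)$ with $\phi\le\gamma\sqrt{20/R}$. Let $\gamma\downarrow\Gamma$. ∎

## Appendix C: Analysis of the Pareto Frontiers

We use the notation $N_i$, $v_M$, $W$ and $\|\cdot\|_{W^+}$ of Appendix D.

### C.1 Proof of Theorem 6.1

*Upper bounds.* A design of mass at most $1/D$ has cost at most $1$ for every anchor.

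Under full-bandit feedback we use Lemma D.1(a). Let $p$ be the distribution of Theorem E.1 for the vectors $\theta_M$. The design $p/D$ gives $s\le2m\sqrt{dD}$ for super-arm gaps. The uniform design of mass $1/m$ gives $s^2\le2m^3/\sigma_{\min}$ for base-arm gaps.

Under semi-bandit feedback, apply Lemma D.2 to $\mathcal M$ and take $\lambda=p/m$. Then $\sum_{i\in M}1/N_i\le md$ for all $M$, so $\sum_iz_i^2/N_i\le2md$ for both target sets. Lemma D.1(b) gives $s^2\le2m^2d$ for super-arm gaps and $s^2\le4md$ for base-arm gaps.

*Tightness under full-bandit feedback.* Take all $m$-subsets. Theorem 6.2 gives $\Gamma^{\rm full}_{\rm super}\ge m\sqrt{m(d-m)/2}$.

A uniformly random base-arm gap has $\mathbb Ezz^\top=\frac2{d-1}(I-\mathbf 1\mathbf 1^\top/d)$. So (7) gives $\Gamma^{\rm full}_{\rm base}\ge m\sqrt{d-1}$. This matches the upper bound, because $\sigma_{\min}=\frac{m(d-m)}{d(d-1)}$.

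*Tightness under semi-bandit feedback.* Take $q=\lfloor d/m\rfloor$ disjoint super arms and $\Sigma=\mathbf 1\mathbf 1^\top$. If $c_A(\lambda)\le1$, some $M\ne A$ has $\lambda_M\le1/(m(q-1))$. Unbiased weights for $\theta_M-\theta_A$ must have $a_M=\theta_M$. Hence $(\Gamma^{\rm semi}_{\rm super})^2\ge m^3(q-1)\ge m^2d/3$.

For base-arm gaps, fix disjoint sets $A$ and $C$ of sizes $m$ and $m-1$. Take the family consisting of $A$ and the sets $C\cup\{i\}$ for $i\notin A\cup C$. If $c_A(\lambda)\le1$, some such $i$ has $1/N_i\ge m(d-2m+1)\ge md/3$. Apply Lemma D.1(b). ∎

### C.2 Proof of Theorem 6.2

We use one observation twice. Let a family of sets cover a finite ground set. Let $y$ maximize $\sum_i\sqrt{y_i}$ over the convex hull of their indicators, with value $h$. Every $y_i$ is positive, because the square root has infinite slope at zero. First-order optimality gives
$$\sum_{i\in F}y_i^{-1/2}\le h\quad\text{for every set }F\text{ of the family}.\tag{6}$$

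**Semi-bandit lower bounds.** These hold for every family. Let $c_A(\lambda)\le1$, so that $\sum_{i\notin A}N_i\le1$. Some $i\notin A$ has $1/N_i\ge d-m$. By Lemma D.1(b), $\Gamma^{\rm semi}\ge\sqrt{d-m}$ for both target sets.

Next take $z=\theta_M-\theta_A$, where $M$ is random with $\mathbb E\theta_M=x$. Then
$$\mathbb E\,s(\lambda,I,z)^2\ge\sum_{i\notin A}x_i/N_i\ge\Big(\sum_{i\notin A}\sqrt{x_i}\Big)^2.$$
Thus $\Gamma^{\rm semi}_{\rm super}\ge H'$.

**Semi-bandit upper bounds.** For each $i\notin A$, there is a basis $M_i$ with $M_i\setminus A=\{i\}$. Use the weights $a_{M_i}=z_i\mathbf e_i$, let $a_A$ be the restriction of $z$ to $A$, and let $\lambda_A\to\infty$. In the limit, for every $\Sigma$,
$$s^2\le\sum_{i\notin A}z_i^2/\lambda_{M_i},\qquad c_A(\lambda)=\sum_{i\notin A}\lambda_{M_i}.$$
For base-arm gaps, take $\lambda_{M_i}=1/(d-m)$. For super-arm gaps, apply (6) to the sets $M\setminus A$ and take $\lambda_{M_i}=\sqrt{y_i}/h$. This gives $s^2\le2h^2\le2H'^2$.

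**Full-bandit lower bound.** Let $x$ attain $H$. Let $G$ be the covariance matrix of the random basis in Theorem E.2, with its zero rows and columns removed. Its rows sum to zero and its off-diagonal entries are nonpositive. By diagonal dominance, $G\preceq U^2$, where $U=\operatorname{diag}(\sqrt{2G_{ii}})$.

Operator monotonicity of the square root gives $G^{1/2}\preceq U$, and hence $G^{1/2}U^{-1}G^{1/2}\preceq G^{1/2}$. Taking traces,
$$\operatorname{tr}G^{1/2}\ge\operatorname{tr}(GU^{-1})=H/\sqrt2.$$
Let $z$ be the difference of two independent copies of the random basis. Then $\mathbb Ezz^\top=2G$, and (7) gives $\Gamma^{\rm full}_{\rm super}\ge mH/\sqrt2$.

**Full-bandit upper bound.** Fix $A$ and apply (6) to the sets $M\triangle A$, with their union as ground set. The maximizer has the form $y_i=|x_i-\theta_A(i)|$ for some $x\in P$. The point $x'=(x+\theta_A)/2$ satisfies $x_i'(1-x_i')\ge y_i/4$. Hence $h\le2H$.

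Give $i$ the level $\ell(i)=\lfloor\log_2y_i^{-1/2}\rfloor\ge0$. For each $\ell$ up to the largest level, let $E_\ell=\{i:\ell(i)\le\ell\}$ and $t_\ell=2^{-\ell}|E_\ell|$. Apply Theorem E.1 to the vectors $v_M/\sqrt{|A\setminus M|}$ with $\emptyset\ne M\triangle A\subseteq E_\ell$, obtaining a distribution $p^\ell$. Set $\lambda_M^\ell=t_\ell p_M^\ell/|A\setminus M|$. If there is no such $M$, set $\lambda^\ell=0$.

This design has cost at most $t_\ell$, and its matrix $W_\ell$ satisfies
$$\|v_M\|_{W_\ell^+}^2\le2^\ell|A\setminus M|\quad\text{whenever }M\triangle A\subseteq E_\ell.$$
The design $\lambda=\sum_\ell\lambda^\ell$ has cost at most $\sum_i2^{1-\ell(i)}\le4h$.

We now decompose an arbitrary $v_M$. Start from $M'=M$ and process the levels from highest to lowest. At the start of level $\ell$, we have $M'\triangle A\subseteq E_\ell$. We make two moves.

1. Let $F$ be the level-$\ell$ elements of $A\setminus M'$. Theorem E.3 gives $F'\subseteq M'\setminus A$ such that $A-F+F'$ and $M'-F'+F$ are bases. Then $v_{M'}=v_{A-F+F'}+v_{M'-F'+F}$. Split off the first term and replace $M'$ by $M'-F'+F$.
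2. Do the same with $F'$ equal to the remaining level-$\ell$ elements of $M'\setminus A$, and with $F\subseteq A\setminus M'$ supplied by Theorem E.3.

These moves only shrink $M'\triangle A$, and they remove all its level-$\ell$ elements. The two terms split off are supported in $E_\ell$. Their costs $|F|=|F'|$ sum to at most $q_\ell$, the number of level-$\ell$ elements of $M\triangle A$. So their sum $u_\ell$ satisfies $\|u_\ell\|_{W_\ell^+}^2\le2\cdot2^\ell q_\ell$.

At the end, $v_M=\sum_\ell u_\ell$. Since $W=\sum_\ell W_\ell$, the variational definition of the norm and (6) give
$$\|v_M\|_{W^+}^2\le\sum_\ell\|u_\ell\|_{W_\ell^+}^2\le2\sum_{i\in M\triangle A}y_i^{-1/2}\le2h.$$
Every super-arm gap therefore has $\|z\|_{W^+}^2\le8h$. Rescale $\lambda$ to unit cost. Lemma D.1(a) gives $\Gamma^{\rm full}_{\rm super}\le\sqrt{32}\,m\cdot2H<12mH$. ∎

### C.3 Proof of Corollary 6.3

Full-bandit weights are also semi-bandit weights, so the ratio is at least $1$. For the upper bound, combine Theorem 6.1, the inequality $dD\le2m(d-m)$, and the bound $\Gamma^{\rm semi}_{\rm super}\ge\sqrt{d-m}$ from C.2.

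For disjoint super arms, the unbiased weights are unique and are the same in both models. For the $m$-subsets of $[m+1]$, Theorem 6.2 applies with $H=\sqrt m$ and $H'=1$. ∎

## Appendix D: Proof of Technical Lemmas

For $W\succeq0$, put $\|u\|_{W^+}^2=\sup_\delta(2u^\top\delta-\delta^\top W\delta)$. This equals $u^\top W^+u$ on the range of $W$ and is infinite elsewhere. For a design $\lambda$ and an anchor $A$, write
$$N_i=\sum_{M\ni i}\lambda_M,\qquad V=\sum_M\lambda_M\theta_M\theta_M^\top,\qquad v_M=\theta_M-\theta_A,\qquad W=\sum_M\lambda_Mv_Mv_M^\top.$$
All super arms have the same size, so $\sum_{i\notin A}N_i=c_A(\lambda)$ and $\operatorname{tr}W=2c_A(\lambda)$. We read $0/0$ as $0$.

**Lemma D.1.**

(a) Under full-bandit feedback, $s(\lambda,\Sigma,u)\le m\|u\|_{V^+}$, and
$$\Gamma=m\max_A\inf_{c_A(\lambda)\le1}\max_{z\in Z}\|z\|_{W^+}.$$
Moreover, for every random $z\in Z$,
$$\Gamma\ge\frac m{\sqrt2}\operatorname{tr}\big[(\mathbb Ezz^\top)^{1/2}\big].\tag{7}$$

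(b) Under semi-bandit feedback, $s(\lambda,I,z)^2=\sum_iz_i^2/N_i$. For every $\Sigma\in\mathcal S$,
$$s(\lambda,\Sigma,z)^2\le\min\{m,|\operatorname{supp}z|\}\sum_iz_i^2/N_i.$$

*Proof.* (a) Write $a_M=\alpha_M\theta_M$. Then $Q_\Sigma(a)\le m^2\sum_M\alpha_M^2/\lambda_M$, with equality for $\Sigma=\mathbf 1\mathbf 1^\top$. The least value of $\sum_M\alpha_M^2/\lambda_M$ subject to $\sum_M\alpha_M\theta_M=u$ is $\|u\|_{V^+}^2$.

Each $z\in Z$ has $\mathbf 1^\top z=0$. So $\sum_M\alpha_M\theta_M=z$ holds exactly when $\sum_{M\ne A}\alpha_Mv_M=z$ and $\alpha_A=-\sum_{M\ne A}\alpha_M$. Letting $\lambda_A\to\infty$, which costs nothing, gives the formula for $\Gamma$.

Finally, let $S=\mathbb Ezz^\top$. Whenever the maximum below is finite, Cauchy–Schwarz gives
$$\max_z\|z\|_{W^+}^2\ge\operatorname{tr}(W^+S)\ge(\operatorname{tr}S^{1/2})^2/\operatorname{tr}W,$$
as in the singular-value bound of Li and Miklau (2013). Since $\operatorname{tr}W\le2$, this proves (7).

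(b) For $\Sigma=I$ the problem separates over coordinates. Its minimizer is $a_M(i)=z_i\lambda_M/N_i$ for $i\in M$. For general $\Sigma$, use the same weights and $a^\top\Sigma a\le\|a\|_1^2\le|\operatorname{supp}a|\,\|a\|_2^2$. ∎

**Lemma D.2.** Let a family of sets cover a finite ground set $\Omega$. There is a distribution on the family whose inclusion probabilities satisfy $\sum_{i\in F}1/p_i\le|\Omega|$ for every set $F$ of the family.

*Proof.* This is the diagonal form of the Kiefer–Wolfowitz argument. Maximize $\sum_i\ln p_i$. The derivative toward the point mass at $F$ is $\sum_{i\in F}1/p_i-|\Omega|$, and it must be nonpositive. ∎

**Lemma D.3.** There is a random variable $T$ with $\mathbb ET^2=2$ and $\mathbb E\sin(Tx)=x/2$ for all $|x|\le1$.

*Proof.* All sums run over odd $j\ge1$. The Fourier series of the triangle wave gives, for $|x|\le\pi/2$,
$$x=\frac4\pi\sum_j(-1)^{(j-1)/2}\frac{\sin jx}{j^2},\qquad|x|=\frac8\pi\sum_j\frac{\sin^2(jx/2)}{j^2}.$$
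In the first identity, add to $x$ two independent variables uniform on $[-\frac14,\frac14]$, and take expectations. For $|x|\le1$ this yields
$$x=\sum_jb_j\sin jx,\qquad b_j=\frac4\pi\,\frac{(-1)^{(j-1)/2}}{j^2}\Big(\frac{\sin(j/4)}{j/4}\Big)^2.$$
We have $\sum_j|b_j|\le\pi/2$. The second identity at $x=1/2$ gives $\sum_jj^2|b_j|=4$. Let $T=j\operatorname{sgn}(b_j)$ with probability $|b_j|/2$, and let $T=0$ with the remaining probability. ∎

## Appendix E: Existing Technical Results

**Theorem E.1 (Kiefer and Wolfowitz, 1960).** Let a finite set of vectors span a space of dimension $r$. There is a distribution $p$ on the set such that $V=\sum_up_uuu^\top$ satisfies $\|u\|_{V^+}^2\le r$ for every $u$ in the set.

**Theorem E.2 (Chekuri, Vondrák and Zenklusen, 2010).** For every $x$ in the base polytope of a matroid, there is a random basis $M$ with $\mathbb E\theta_M=x$ and $\mathbb P(i,j\in M)\le x_ix_j$ for all $i\ne j$.

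**Theorem E.3 (Greene, 1973).** For bases $B$ and $B'$ of a matroid and any $F\subseteq B\setminus B'$, there is $F'\subseteq B'\setminus B$ such that $(B\setminus F)\cup F'$ and $(B'\setminus F')\cup F$ are both bases.
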